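# Chaos Almost Everywhere, With or Without Optimism: A Two-Person Game in Which Learning Tosses Coins

Claude

*Autonomous unpublished manuscript*

## Abstract

Volume analysis shows that Multiplicative Weights Updates (MWU) is Lyapunov chaotic in zero-sum games, and that its optimistic variant (OMWU) is Lyapunov chaotic in coordination games. This chaos is measured in the dual space, is guaranteed only while both players keep mixing, and depends on which algorithm is used.

We construct a two-person game in which chaos is visible in the primal space, lasts forever, and occurs from *almost every* starting point. The same game works for MWU, for OMWU, and for a class of regularized algorithms with any amount of optimism, at all sufficiently small step-sizes. It has two properties:

1. **Coin tossing:** the play produces an infinite sequence of bits, and no rule predicts the next bit from the earlier ones noticeably better than chance.
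2. **Global butterfly effect:** given any play, almost every other play moves a fixed distance away from it infinitely often, even in time-average.

The main tool is a game in which the time-averages follow a prescribed differential equation *together with their derivatives* with respect to the starting point.

## 1 Introduction

Is learning in games chaotic in a way that one would actually observe? Simulations suggest so [11, 15]. Cheung and Piliouras [5, 6] approached the question through the volume of a set of starting points in the dual space of cumulative payoffs. MWU expands volume in zero-sum games and contracts it in coordination games, while OMWU does the opposite. They read this as a no-free-lunch phenomenon. Cheung and Tao [7] extended the analysis to further games.

These results leave three ways out of chaos. The expansion is guaranteed only while the set stays where both players mix, and the unavoidability theorem of [6] shows that it cannot stay there. Expansion in the dual space need not be visible in the strategies, as [6] points out. Finally, each of the two families of games is tamed by a suitable amount of optimism. We close all three ways out in a single game.

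| | Starting points | Duration | Observed in | Algorithm |
|---|---|---|---|---|
| Volume expansion [5, 6] | sets of positive volume | while both players mix | dual space | depends on the game |
| Embedding [1] | an invariant null set | any finite horizon | primal space | replicator dynamics |
| Theorem 2 | almost all | forever | primal space, and time-averages | MWU, OMWU and others, in one game |

*Figure 1: Guarantees of complex behavior in two-person games.*

**Contributions and Roadmap.** The main result is Theorem 2, which gives the two properties in the abstract. To our knowledge, permanent chaos was not previously proved even from a positive-measure set of starting points, for MWU or OMWU with small step-sizes in any two-person game. It coexists with strong regret guarantees: OMWU with a small constant step-size has bounded regret in two-person self-play [8].

Theorem 2 comes from a more general construction. For every smooth map $f$, there is a game in which almost every play eventually iterates $f$ with a small error (Theorem 3). Section 3 builds the game, and Section 4 controls derivatives. Section 5 shows that almost every play enters the regime where this control applies. Section 6 turns it into volume bounds.

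The game is large and specially built, and we do not claim the result for an open set of games. Its natural time-scale is $\ln t$. Perturbations grow exponentially in the number of tosses, which means polynomially in the number of rounds.

**Earlier Work.** The closest result is that of Andrade, Frongillo and Piliouras [1]. They approximate arbitrary flows by replicator dynamics in a matrix game, over a finite horizon and on an invariant submanifold on which both players start alike. The chaotic set in the recent work [14] also lies on an invariant null set, which is transversely unstable. Chaos of MWU in congestion games [13], including absolutely continuous invariant measures [2], concerns a one-dimensional map with a large effective step-size.

There is a reason for these restrictions. Continuous-time regularized learning preserves dual volume, so it has no attractor in the interior [9, 10]. We avoid this obstruction by dividing the dual variables by $t$.

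Time-averages of replicator dynamics are known to follow perturbed best-response dynamics [12], which can be chaotic [17]. That correspondence controls positions only. It does not exclude that an open set of starting points locks onto one periodic orbit.

**From Extremism to Derivatives (Section 4).** In our game each player concentrates on a few actions, as in the extremism of [6]. Her response to the opponent is therefore close to a staircase, whose derivative is either tiny or huge. We keep the play moving across the stairs, and use stairs of very different sizes in different coordinates. The distance travelled then determines the accumulated derivative, whatever the regularizer and the optimism.

The idea is related to dither in control theory [18]. We also borrow Branicky's iteration of a map with a clock and two registers [4], the shadowing of expanding circle maps [16], and the method of bounding the volume of orbits with a given itinerary [3].

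## 2 Preliminary

### 2.1 Games and Update Rules

We consider symmetric games $(A,A^{\mathsf T})$ with a finite action set $S$. Under mixed strategies $x,y$, the payoff vectors of Players 1 and 2 are $Ay$ and $Ax$.

Player 1 has a choice map $Q$ from $\mathbb R^S$ to the simplex, an *optimism* $\kappa\in\mathbb R$, and a step-size $\epsilon>0$. She updates by

$$p^{t+1}=p^t+\epsilon Ay^t,\qquad \hat p^t=p^t+\kappa(p^t-p^{t-1}),\qquad x^t=Q(\hat p^t),\tag{1}$$

where $p^{-1}=p^0$. Player 2 updates $q^t$ and $y^t$ in the same way, with his own $Q',\kappa',\epsilon'$. For $Q_i(p)\propto e^{p_i}$, rule (1) is MWU when $\kappa=0$ and OMWU when $\kappa=1$.

The *starting point* is $(p^0,q^0)$, and "almost every" refers to Lebesgue measure. For MWU and OMWU, this is the same as almost every initial pair of mixed strategies. We write $\bar x^t=\frac1t\sum_{u<t}x^u$, and similarly $\bar y^t$. Derivatives are denoted by $\mathrm d$, and $\operatorname{gap}_i(p)=\max_j p_j-p_i$.

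**Definition 1.** The algorithm is *regular* if $Q$ is continuously differentiable,

$$\mathrm dQ(p)=\sum_{\{i,j\}}W_{ij}(p)\,(e_i-e_j)(e_i-e_j)^{\mathsf T},$$

and the following hold.

- **(R1)** Each weight $W_{ij}$ is positive and bounded, and $\ln W_{ij}$ is Lipschitz.
- **(R2)** Both $Q_i$ and $\operatorname{gap}_i\cdot W_{ij}$ tend to $0$ uniformly as $\operatorname{gap}_i\to\infty$.
- **(R3)** For each $R$, the weight $W_{ij}$ is bounded away from $0$ where $\operatorname{gap}_i,\operatorname{gap}_j\le R$.

MWU and OMWU are regular, with $W_{ij}=Q_iQ_j$. So is Follow-the-Regularized-Leader with the log-barrier or a Tsallis entropy of exponent in $(0,1)$, for every $\kappa$ (Appendix A).

### 2.2 Coins, and the Main Theorem

A *gauge* is a pair of linear maps $\mathsf c:\mathbb R^S\to\mathbb C$ and $\mathsf z:\mathbb R^S\to\mathbb R^d$. Round $t$ is a *tick* if

$$\operatorname{Im}\mathsf c(\bar y^{t-1})<0\le \operatorname{Im}\mathsf c(\bar y^{t}).$$

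Its *reading* is $\mathsf z(\bar y^t)$. When $\mathbb R^d=\mathbb C$, each tick is also a *toss*: heads if the reading has positive imaginary part, and tails otherwise. A *predictor* is any function from finite sequences of tosses to a guess for the next one.

**Theorem 2.** *For every $\beta>0$ there are a symmetric two-person game, a gauge, and constants $\rho_0,\lambda>0$ with the following property. Let the players use any two regular algorithms. There is $\bar\epsilon>0$ such that, for all step-sizes $\epsilon,\epsilon'\in(0,\bar\epsilon]$:*

1. *Almost every starting point produces infinitely many tosses. For every predictor and almost every starting point, all limit points of the fraction of correct guesses lie in $[\frac12-\beta,\frac12+\beta]$.*
2. *For every sequence $(\xi^t)$ of mixed profiles and almost every starting point,*
$$\limsup_{t\to\infty}\|(\bar x^t,\bar y^t)-\xi^t\|_1\ge\rho_0 .$$
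3. *For almost every starting point, the derivative of $(\bar x^t,\bar y^t)$ with respect to the starting point has norm at least $t^\lambda$ for all large $t$.*

The global butterfly effect follows by taking $\xi^t$ to be the time-averages of a given play. Separation of the averages implies separation of the strategies themselves.

Scaling $A$ has the same effect as scaling the step-sizes. So for MWU and OMWU we may take payoffs in $[-1,1]$ and $\bar\epsilon=1$.

## 3 A Game That Iterates a Given Map

**Theorem 3.** *Let $f:\mathbb R^d\to\mathbb R^d$ be smooth with $|f|\le1$, and let $\eta_0>0$. There are a symmetric game and a gauge such that the following holds for any two regular algorithms with sufficiently small step-sizes. Almost every starting point produces infinitely many readings $\zeta_0,\zeta_1,\dots$, and $|\zeta_{k+1}-f(\zeta_k)|\le\eta_0$ for all large $k$.*

The proof is completed in Section 5. The construction has three parameters, chosen in this order: a small $h$, a small $b$, and a large integer $N$.

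Constants in $O(\cdot)$ may depend on $f,h,b$, but not on $N$ or on the algorithms. The notation $o(\cdot)$ refers to $t\to\infty$ with the game and the algorithms fixed.

### 3.1 The Target Flow

Let $E=\mathbb C\times\mathbb R^d\times\mathbb R^d$. In $a=(c,z,w)\in E$, we call $c$ the *clock* and $z,w$ the *registers*. On $E$ and $E^2$, the norm $\|\cdot\|$ is the largest Euclidean norm of a block.

Fix smooth functions $\mu_1,\mu_2:\mathbb R/2\pi\mathbb Z\to[0,1]$, supported in $[1,2]$ and $[3,4]$ respectively, each equal to $1$ on some interval. Evaluating them at $\arg c$, put

$$g(a)=\Big((1+\mathrm ih)\tfrac{c}{|c|},\ \ (1-\mu_2)z+\mu_2w,\ \ (1-\mu_1)w+\mu_1f(z)\Big).$$

Let $\Phi^\sigma$ be the flow, on states $Z=(a,a')$, of

$$\dot a=g(a')-a,\qquad \dot a'=g(a)-a'.\tag{2}$$

On the circle $\mathcal C=\{c=c',\,|c|=1\}$, the clocks rotate with period $T=2\pi/h$. In each period, $f(z)$ is copied into $w$, and then $w$ is copied into $z$.

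Write $\bar z(Z)=(z+z')/2$ and $\nu=(|c|-1,\,|c'|-1,\,\arg c'-\arg c)$. The next lemma is proved in Appendix A.

**Lemma 4.** *There are absolute constants $r_0>0$ and $C_0\ge2$ such that the following hold for small $h$.*

*(a) Along (2), $\frac{\mathrm d}{\mathrm d\sigma}|\nu|^2\le-|\nu|^2$ in a neighborhood of $\mathcal C$ that does not depend on $h$.*

*(b) Let $\Sigma$ be the set of states with both clocks within $r_0$ of $1$ and all registers of norm at most $3$. Let $|\sigma-T|\le\frac1{2h}$. On $\Sigma$, the clock part of $\Phi^\sigma$ has derivative of norm at most $C_0-1$. As $h\to0$, each register of $\Phi^\sigma(Z)$ tends to $f(\bar z(Z))$ in $C^1(\Sigma)$, uniformly in $\sigma$.*

Let

$$\mathcal A=\{a:\ 0.9\le|c|\le1,\ |z|,|w|\le2\},\qquad \mathcal K=\{(a,a')\in\mathcal A^2:\ c=c'\}.$$

The flow preserves any common bound $R\ge1$ on the four registers. The set $\mathcal K$ is forward invariant, and on it $\arg c$ has speed $h/|c|$.

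### 3.2 The Game

Let $L_1,\dots,L_J:E\to\mathbb C$ be the following affine maps. The first is $L_1(a)=c$. The others are $c+b\xi$ and $c+\mathrm ib\xi$, where $\xi$ ranges over the constant $1$ and the $2d$ real coordinates of $(z,w)$. We call $\varphi_k(a)=\arg L_k(a)$ the *bearings* of $a$. For small $b\le0.01$ they have two properties.

First, all bearings move forward. Near $\mathcal K$,

$$\omega_k:=\mathrm d\varphi_k(a)\,[g(a')-a]\ \ge\ h/2.\tag{3}$$

Indeed, for $b=0$ this quantity equals $h/|c|$ on $\mathcal K$.

Second, near $\mathcal A$ the bearings determine $a$ smoothly. If $\psi,\psi'$ are the arguments of $c+b\xi$ and $c+\mathrm ib\xi$, then $r=b\xi/|c|$ satisfies

$$r\sin\psi=\sin(\varphi_1-\psi),\qquad r\cos\psi'=\sin(\psi'-\varphi_1).$$

Since $\sin^2\psi+\cos^2\psi'$ is close to $1$, these equations give $r$ as a smooth function of the bearings. The case $\xi=1$ recovers $|c|$, and the other cases then recover the registers.

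Using a cutoff on the registers, we obtain a smooth map $G:(\mathbb R/2\pi\mathbb Z)^J\to E$ with

$$G\circ\varphi=g\quad\text{near }\mathcal A,\tag{4}$$

whose clock component is $(1+\mathrm ih)e^{\mathrm i\theta_1}$ everywhere.

Each action $i$ of the game has an affine function $\ell_i:E\to\mathbb R$ and a *target* $g_i\in E$.

- An *outer action* is a point $\theta$ of the torus in which each $\theta_k$ is a multiple of $\tau_k=2\pi N^{-k}$. It has
$$\ell_\theta(a)=\frac1J\sum_k\operatorname{Re}\big(e^{-\mathrm i\theta_k}L_k(a)\big).$$
Its target is $G(\theta)$, with each register projected onto the ball of radius $2$.
- An *inner action* is an $N$-th root of unity $u$. It has $\ell_u(a)=\frac14+\frac12\operatorname{Re}(\bar uc)$ and target $(u,0,0)$.

The payoff matrix is

$$A_{ij}=\ell_i(g_j).$$

Write $g[y]=\sum_jy_jg_j$, so that $Ay=\ell(g[y])$. The gauge consists of the first two blocks of $g[y]$.

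### 3.3 Slices of the Dual Space

Fix $(p^*,q^*)$. Its *slice* is the family of starting points

$$p^0=p^*+\epsilon\,\mathrm d\ell\,s_1,\qquad q^0=q^*+\epsilon'\,\mathrm d\ell\,s_2,\qquad s=(s_1,s_2)\in E^2 .$$

By Fubini's theorem, a Borel set of starting points is null if it corresponds to a null set of parameters $s$ in every slice. From now on we work in one slice.

Put

$$X^t=s+\sum_{u<t}\big(g[y^u],g[x^u]\big),\qquad Z^t=(a^t,a'^t)=X^t/t .$$

Then $p^t=p^*+\epsilon t\,\ell(a^t)$, and

$$Z^t=\big(g[\bar y^t],g[\bar x^t]\big)+\frac st,\qquad Z^{t+1}-Z^t=\frac{\big(g[y^t],g[x^t]\big)-Z^t}{t+1}.\tag{5}$$

Let $\delta^t=(\delta_1^t,\delta_2^t)$ be the derivative of $X^t$ in some direction of the slice. Set $\delta^{-1}=\delta^0$ and $\hat\delta_1^t=\delta_1^t+\kappa(\delta_1^t-\delta_1^{t-1})$. Differentiating (1) gives

$$\delta_2^{t+1}-\delta_2^t=K_t\hat\delta_1^t,\qquad K_t=\epsilon\sum_{\{i,j\}}W_{ij}(\hat p^t)\,(g_i-g_j)\otimes\mathrm d(\ell_i-\ell_j).\tag{6}$$

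The same holds with the players exchanged. Equation (6) also holds for the difference of two plays in the slice, with the weights averaged over the segment between their score vectors.

Let $\bar\kappa=1+\max(|\kappa|,|\kappa'|)$. By (R1), we can choose $\bar\epsilon$ so small that, for both players and all score vectors:

- **(S1)** the norms of the terms of $K_t$ sum to at most $1/(10N\bar\kappa)$;
- **(S2)** $\bar\kappa\,\|g[x^t]-g[x^{t-1}]\|\le1/N$;
- **(S3)** each weight varies by a factor of at most $1+1/N$ on the segment from $\hat p^t$ to $\hat p^{t+1}$.

These are the only restrictions on the step-sizes.

**Lemma 5.** *For derivatives and for differences,*
$$\|\hat\delta^t-\delta^t\|\le\|\delta^t\|/N,\qquad \tfrac12\|\delta^t\|\le\|\delta^{t+1}\|\le2\|\delta^t\| .$$
*Consequently, $s\mapsto X^t$ is a $C^1$ diffeomorphism of $E^2$.*

**Proof.** The first bound holds at $t=0$. If it holds at $t$, then (S1) gives $\|\delta^{t+1}-\delta^t\|\le\|\delta^t\|/(5N\bar\kappa)$. This implies the second bound at $t$ and the first at $t+1$. Thus $s\mapsto X^t$ is $C^1$ and bi-Lipschitz. Its derivative is invertible, and its image is both open and closed. ∎

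## 4 Continuous Analogue of the Play and of Its Derivative

The following lemma is the main step. Part (a) is a standard approximation argument. In part (b), the error is *relative* to the size of the perturbation, so the lemma also controls perturbations far smaller than the grid.

**Lemma 6.** *For large $N$, there is a time $t_*$, independent of $s$, with the following property. Suppose that $t\ge t_*$, that $Z^t$ is within $O(1/N)$ of $\mathcal K$, and that $0\le\sigma=\ln(t'/t)\le2T$.*

*(a) $Z^{t'}=\Phi^\sigma(Z^t)+O(1/N)$.*

*(b) If the registers of $Z^t$ have norm at most $3/2$, then the derivative $D^u=\delta^u/u$ of $Z^u$ in any direction of the slice satisfies*
$$D^{t'}=\mathrm d\Phi^\sigma(Z^t)\,D^t+O(\|D^t\|/N).$$

**Proof.** We describe Player 1; the same statements hold for Player 2. The letter $u$ denotes a round between $t$ and $t'$, and $\sigma_u=\ln(u/t)$.

**Step 1: only nearby actions matter.** Call an outer action *near* $a$ if $|\theta_k-\varphi_k(a)|<\frac34\tau_k$ for every $k$. For $a$ close to $\mathcal A$, every other action $i$, inner or outer, has $\ell_i(a)$ below the maximum by a positive constant depending on $N$.

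The vector $\hat p^u-\epsilon u\,\ell(a^u)$ is bounded uniformly in $s$ and $u$. By (R2), the actions that are not near $a^u$ have total probability $o(1)$. Every weight involving one of them is $o(1/u)$.

By (4), $g[x^u]$ is therefore within $O(1/N)$ of $g(a^u)$ with its registers projected. The projection is Lipschitz and has no effect when $a^u\in\mathcal A$. So (5) is an Euler scheme, with an error $O(1/N)$, for a Lipschitz vector field that agrees with (2) on $\mathcal K$. Gronwall's inequality gives (a).

For (b), the registers stay bounded away from norm $2$, so the projection does not affect near actions. By (a), we may evaluate smooth coefficients at $(a,a')=\Phi^{\sigma_u}(Z^t)$ in place of $Z^u$, at a cost of $O(1/N)$.

**Step 2: near pairs are almost parallel to an axis.** Two near actions differ by at most one grid step in each coordinate. Say that the pair has *type* $k$ if $k$ is the first coordinate in which they differ. Order it as $(\theta,\theta')$ with $\theta_k=\theta'_k+\tau_k$.

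The later coordinates differ by at most $\tau_k/N$. Hence, for every fixed smooth function $F$ on the torus,

$$F(\theta)-F(\theta')=\tau_k\big(\partial_kF(\varphi(a))+O(1/N)\big).\tag{7}$$

Applying this to $\ell_\theta(e)$, for $e\in E$, gives

$$(\ell_\theta-\ell_{\theta'})(e)=\tau_k\frac{|L_k(a)|}{J}\Big(\mathrm d\varphi_k(a)[e-a]+O\big((1+\|e\|)/N\big)\Big).\tag{8}$$

Define the nonnegative numbers

$$m_k^u=\epsilon\,\tau_k^2\,\frac{|L_k(a)|}{J}\sum_{\text{pairs of type }k}W_{\theta\theta'}(\hat p^u),\qquad m^u=\sum_km_k^u .$$

By (6), (7) and (8),

$$K_u=\sum_km_k^u\ \partial_kG\otimes\mathrm d\varphi_k+O(m^u/N)+o(1/u).\tag{9}$$

**Step 3: the motion of the play determines the sums of the $m_k^u$.** We have $\hat p^{u+1}-\hat p^u=\epsilon\,\ell(e^u)$, where

$$e^u=(1+\kappa)g[y^u]-\kappa g[y^{u-1}]=g(a')+O(1/N)$$

by (S2) and Step 1.

Let $R_k^u=\sum_\theta x^u_\theta e^{\mathrm i\theta_k}$, the sum being over outer actions. Integrate $\mathrm dQ$ from $\hat p^u$ to $\hat p^{u+1}$. Using (S3), then (7) with $F=e^{\mathrm i\theta_k}$, and (8) with $e=e^u$, we obtain

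$$R_k^{u+1}-R_k^u=\mathrm ie^{\mathrm i\varphi_k}\,m_k^u\,\omega_k+O(m^u/N)+o(1/u).$$

By Step 1, both $R_k^u$ and $R_k^{u+1}$ equal $e^{\mathrm i\varphi_k}+O(1/N)$. Thus $\arg R_k$ changes in round $u$ by $m_k^u\omega_k+O(m^u/N)+o(1/u)$. Its total change is within $O(1/N)$ of that of $\varphi_k$. For large $t_*$ and every $v\in[t,t']$, this gives

$$\sum_{t\le u<v}m_k^u\,\omega_k=\int_0^{\sigma_v}\omega_k\,\mathrm d\sigma+O\Big(\frac{1+\sum_{t\le u<v}m^u}{N}\Big).\tag{10}$$

Sum over $k$ and use (3). For large $N$, the error involving $\sum m^u$ is absorbed by the left side. So $\sum m^u=O(1)$, and the error in (10) is $O(1/N)$.

Now sum (10) by parts against $\omega_k^{-1}\,\partial_kG\otimes\mathrm d\varphi_k$, which is a smooth function of $\sigma$ with bounded derivative. By (4), $\sum_k\partial_kG\otimes\mathrm d\varphi_k=\mathrm dg$. Hence (9) yields

$$\sum_{t\le u<v}\|K_u\|=O(1),\qquad \sum_{t\le u<v}K_u=\int_0^{\sigma_v}\mathrm dg(a)\,\mathrm d\sigma+O(1/N).\tag{11}$$

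**Step 4: the linearized equation.** By (6), Lemma 5 and the first bound in (11), both the norm and the total variation of $\delta^u$ on $[t,t']$ are $O(\|\delta^t\|)$. Replacing $\hat\delta$ by $\delta$ in (6) costs $O(\|\delta^t\|/N)$ in total.

Regard $\delta$ as a step function of $\sigma$. Summation by parts with the second bound in (11) gives

$$\delta_2^v=\delta_2^t+\int_0^{\sigma_v}\mathrm dg(a)\,\delta_1\,\mathrm d\sigma+O(\|\delta^t\|/N),$$

and symmetrically for $\delta_1^v$. Without the error terms, this system is solved by $e^\sigma\,\mathrm d\Phi^\sigma(Z^t)\,\delta^t$. Apply Gronwall's inequality and divide by $t'=te^\sigma$. ∎

## 5 Unavoidability of the Rotating Regime

Lemma 6 requires the clocks to be running. The inner actions ensure that they almost always are.

**Lemma 7.** *For almost every $s$, the pair $(c^t,c'^t)$ is eventually within $O(1/N)$ of $\mathcal C$.*

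**Proof.** Let $\gamma_i$ be the clock component of $g_i$, and let $\langle\cdot,\cdot\rangle$ be the real inner product on $\mathbb C$. Any maximizer $i$ of $\ell_i(a)$, inner or outer, uses an $N$-th root of unity closest in direction to $c$. For large $N$ it therefore satisfies $\langle\gamma_i,c\rangle\ge(1-h)|c|$. By (R2) and compactness,

$$\langle\gamma[x^t],c^t\rangle\ge(1-h)|c^t|-o(1),$$

and similarly for Player 2. For $v_t=\langle c^t,c'^t\rangle$, equation (5) gives

$$(t+1)(v_{t+1}-v_t)\ \ge\ (1-h)\big(|c^t|+|c'^t|\big)-2v_t-o(1).\tag{12}$$

The right side is at least $2(1-h)\sqrt{|v_t|}-2v_t-o(1)$. Apart from the $o(1)$ term, this is positive whenever $v_t<(1-h)^2$ and $v_t\ne0$. The increments of $v_t$ tend to zero, and $\sum1/t=\infty$. So there are two cases.

**Case 1: $v_t\to0$.** Summing (12) over $[t,2t]$ shows that $\sum_{u=t}^{2t}(|c^u|+|c'^u|)/u\to0$. The clocks move by $O(1/u)$ in round $u$, so both tend to $0$. Lemma 11 in Appendix B shows that this happens only for a null set of $s$.

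**Case 2: $\liminf v_t\ge(1-h)^2$.** Both clocks have modulus at most $1+h+o(1)$. So their distance from $\mathcal C$ is eventually at most an absolute constant times $\sqrt h$. For small $h$, this is inside the neighborhood of Lemma 4(a).

There the inner actions are worse than the best outer action by a constant. Hence $\gamma[x^t]=(1+\mathrm ih)c^t/|c^t|+O(1/N)$, and similarly for Player 2. Lemma 4(a) and (5) now give

$$(t+1)\big(|\nu^{t+1}|^2-|\nu^t|^2\big)\le-|\nu^t|^2+O(|\nu^t|/N)+o(1).$$

Thus $\limsup|\nu^t|=O(1/N)$. ∎

The next proposition collects what we need about the game. Parts (a) and (b) prove Theorem 3.

**Proposition 8.** *Given $f$ and $\eta>0$, there is $\rho\in(0,\frac1{12}]$ such that, for every $\eta_0>0$, the parameters $h,b,N$ can be chosen as follows. Almost every play is "settled" from some tick onward, and settled plays have these properties.*

*(a) The argument of $\mathsf c(\bar y^t)$ increases by $(h+O(1/N))/t$ in round $t$. Consecutive ticks $t<t'$ satisfy $|\ln(t'/t)-T|\le1$.*

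*(b) Let $t$ be a tick with reading $\zeta$, and let $|\ln(t'/t)-T|\le\frac1{2h}$. Then $\mathsf z(\bar y^{t'})$ and all four registers of $Z^{t'}$ are within $\eta_0$ of $f(\zeta)$.*

*(c) Let $t<t'$ be consecutive ticks, with reading $\zeta$ at $t$. Let $D^u$ be either a derivative of $Z^u$ along the slice, or the difference from another play of the slice that is settled at time $t$ and has $\|D^t\|\le\rho$. Then the clock part of $D^{t'}$ has norm at most $C_0\|D^t\|$. Each register of $D^{t'}$ is within $\eta\|D^t\|$ of $\mathrm df(\zeta)\,\bar z(D^t)$.*

**Proof.** Choose $\rho\le\min(r_0/2,\frac1{12})$ so that $\mathrm df$ varies by at most $\eta/3$ over distances up to $2\rho$ in the ball of radius $3$. Let $\eta_1$ be sufficiently small in terms of $f,\eta,\rho,\eta_0$. Choose $h$ so that the $C^1$ error in Lemma 4(b) is below $\eta_1/2$. Then choose $b$, and choose $N$ so that the errors in Lemma 6 are below $\eta_1/2$.

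By Lemma 7, almost every play eventually has $t\ge t_*$, $\|s\|/t\le1/N$, and clocks within $O(1/N)$ of $\mathcal C$. By (5), $Z^t$ is then within $O(1/N)$ of $\mathcal K$. Moreover,

$$\mathsf c(\bar y^{t+1})-\mathsf c(\bar y^t)=\frac{\mathrm ih\,\mathsf c(\bar y^t)+O(1/N)}{t+1},$$

which proves (a).

At a tick $t$, both clocks are within $O(1/N)$ of $1$, so $Z^t\in\Sigma$. By Lemmas 4(b) and 6(a), the registers at the times $t'$ in (b) are within $\eta_1$ of $f(\bar z(Z^t))$.

From the next tick onward, the registers therefore have norm at most $3/2$, and the reading at each tick is within $3\eta_1$ of $\bar z$. We call the play *settled* from there. Part (b) follows because $f$ is Lipschitz.

For derivatives, (c) follows from Lemmas 4(b) and 6(b). For differences, join the two states at time $t$ by a segment. By Lemma 5, every point of the segment is the state of some play in the slice. Every such point lies in $\Sigma$, is within $O(1/N)$ of $\mathcal K$, has registers of norm at most $3/2$, and has $\bar z$ within $2\rho$ of $\zeta$. Since $t_*$ does not depend on $s$, the estimate for derivatives holds along the whole segment. Integrating it proves (c). ∎

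## 6 Volume Analysis of the Coin

We now prove Theorem 2. We choose $f$ so that the plays with a given itinerary occupy an exponentially small volume, and then count itineraries.

### 6.1 The Map

Take an even integer $M\ge2C_0+2$ with

$$\frac{M+4}{M-1}\le e^{\beta^2}.\tag{13}$$

Let $\chi$ be a smooth function with values in $[0,1]$, equal to $1$ on $[0,0.6]$ and to $0$ on $[0.7,\infty)$. Let $\operatorname{sat}:\mathbb C\to\mathbb C$ be smooth, equal to $u$ for $|u|\le0.9$ and to $u/|u|$ for $|u|\ge1$, with modulus in $[0.9,1]$ in between. Put

$$P(\zeta)=\zeta^M-2^{-M}\chi(|\zeta|),\qquad f=\operatorname{sat}(\Gamma P).$$

The only zeros of $P$ are $M$ simple zeros of modulus $\frac12$. Choose $\Gamma$ so large that $\{\Gamma|P|<1\}$ lies in $M$ small disjoint discs around them, on each of which $\Gamma P$ is holomorphic and expands distances by at least $2M+1$. For $|\zeta|\ge0.7$ we then have $f(\zeta)=(\zeta/|\zeta|)^M$.

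Let $B=\sup_{|\zeta|\le3}\|\mathrm df\|$, and apply Proposition 8 with $\eta=1/(3B)$. Choose $\eta_0\le\rho/32$ so that $2\eta_0<\sin(2\pi/M)$, and so that $\mathrm df$ varies by at most $\frac12$ over distances up to $\eta_0$ in that disc.

The readings of a settled play satisfy $|\zeta_{k+1}-f(\zeta_k)|\le\eta_0$. After finitely many are discarded, the play is of one of two types.

**Circle type.** Some reading has modulus at least $0.7$. All later readings are then within $\eta_0$ of the unit circle. Write $\arg\zeta_{k+1}\equiv M\arg\zeta_k+e_k$ with $|e_k|\le2\eta_0$, and define

$$2\pi\Theta=\arg\zeta_0+\sum_{k\ge0}e_kM^{-k-1}.$$

Summing the tail of the series gives

$$\big|\zeta_k-e^{2\pi\mathrm iM^k\Theta}\big|\le2\eta_0 .\tag{14}$$

The $k$-th *symbol* of the play is the first base-$M$ digit of the fractional part of $M^k\Theta$.

**Trapped type.** All readings have modulus below $0.7$. Then $|f(\zeta_k)|<0.8$, so $\zeta_k$ lies in one of the $M$ discs and $f=\Gamma P$ near it. The $k$-th *symbol* is the index of that disc.

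There is a constant $n_0$ with the following property:

$$\text{plays of one type with the same first } n+n_0 \text{ symbols have } |\zeta_k-\tilde\zeta_k|\le\rho/4 \text{ for all } k\le n.\tag{15}$$

For the circle type, this follows from (14). For the trapped type, $d_k=|\zeta_k-\tilde\zeta_k|$ is bounded, and $d_{k+1}-2\eta_0\ge2(d_k-2\eta_0)$ as long as the symbols agree.

### 6.2 The Volume of an Itinerary

A *class* consists of the plays in the slice that share the following data:

- a tick $t_0$ from which they are settled and of one given type;
- the sequence of tosses before $t_0$;
- a vector $v\in\{1,\mathrm i\}$ with $|\mathrm df(\zeta_0)v|\ge C_0$, where $\zeta_0$ is the reading at $t_0$;
- a cell containing $Z^{t_0}$, from a fixed countable Borel partition of $E^2$ into cells of diameter at most $\rho$.

Such a $v$ exists because $\|\mathrm df(\zeta_0)\|\ge M-1$. There are countably many classes, and almost every play belongs to classes with arbitrarily large $t_0$.

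Ticks and symbols are numbered from $t_0$. The *volume* of a subset of a class is the Lebesgue measure of its image under $Z^{t_0}$. By Lemma 5, volume zero means a null set of $s$.

Two plays of a class are *aligned* if their states at $t_0$ differ by a real multiple of the vector with $z=z'=v$ and all other blocks zero. Put $\Lambda=M-1$ for the circle type and $\Lambda=2M$ for the trapped type.

**Lemma 9.** *Let $D_k$ be the difference of two aligned plays at the $k$-th tick of the first, and let $u_k=\mathrm df(\zeta_k)\,\bar z(D_k)$. If $\|D_k\|\le\rho$ for all $k<n$, then*
$$|u_n|\ge\Lambda^n\|D_0\|,\qquad \|D_n\|\le2|\bar z(D_n)| .$$
*The same bounds hold for all $n$ when $D_k$ is the derivative in the aligned direction.*

**Proof.** We maintain the inequality $|u_k|\ge C_0\|D_k\|$, which holds for $k=0$. Given it, Proposition 8(c) yields

$$\|D_{k+1}\|\le(1+\eta)|u_k|,\qquad |\bar z(D_{k+1})-u_k|\le\eta|u_k| .$$

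Since $\eta\le\frac13$, we get $\|D_{k+1}\|\le2|\bar z(D_{k+1})|$. We also get

$$|u_{k+1}|\ge|\mathrm df(\zeta_{k+1})u_k|-\tfrac13|u_k| .$$

For the trapped type, $|\mathrm df(\zeta_{k+1})u_k|\ge(2M+1)|u_k|$. For the circle type, $u_k$ is tangent to the unit circle at $f(\zeta_k)$, so $\mathrm df(f(\zeta_k))$ multiplies its length by exactly $M$. Hence $|\mathrm df(\zeta_{k+1})u_k|\ge(M-\frac12)|u_k|$.

In both cases $|u_{k+1}|\ge\Lambda|u_k|\ge C_0\|D_{k+1}\|$. ∎

**Lemma 10.** *There is a constant $C$ such that, in any class, the plays with prescribed first $n$ symbols have volume at most $C\Lambda^{-n}$.*

**Proof.** Take two aligned plays with the same first $n+n_0$ symbols, and with ticks $t_k$ and $\tilde t_k$. We claim that

$$\|D_k\|\le\rho\quad\text{and}\quad|\ln(t_k/\tilde t_k)|\le\tfrac1{4h}\qquad\text{for all }k\le n.$$

This holds for $k=0$. Suppose it holds up to some $k<n$.

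Apply Proposition 8(b) to the second play from its tick $\tilde t_k$. Its registers at time $t_{k+1}$ and its reading $\tilde\zeta_{k+1}$ are all within $\eta_0$ of $f(\tilde\zeta_k)$. Likewise, the registers of the first play at $t_{k+1}$ are within $2\eta_0$ of $\zeta_{k+1}$. By (15),

$$|\bar z(D_{k+1})|\le\rho/4+4\eta_0\le\rho/2 .$$

Lemma 9 gives $\|D_{k+1}\|\le\rho$.

It follows that the clock of the second play has argument within $2\rho$ of $0$ at time $t_{k+1}$. By Proposition 8(a), this time is within $\frac1{4h}+2$ of $\tilde t_{k+1}$ on the logarithmic scale, which is well under half a turn. The clock has speed $h+O(1/N)$, so $|\ln(t_{k+1}/\tilde t_{k+1})|\le3\rho/h\le\frac1{4h}$. This proves the claim.

Lemma 9 now gives $\|D_0\|\le B\rho\,\Lambda^{-n}$. So the plays with prescribed first $n+n_0$ symbols meet each line in the aligned direction in a set of at most this diameter. The cell is bounded, and Fubini's theorem completes the proof. ∎

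### 6.3 Proof of Theorem 2

A class of trapped type has volume at most $M^n\cdot C(2M)^{-n}$ for every $n$, so it is null. Thus almost every play is of circle type, and in particular has infinitely many tosses.

**Part 1.** Fix a class of circle type. By (14), the $k$-th symbol determines the $k$-th toss unless it is one of $0,\ \frac M2-1,\ \frac M2,\ M-1$. So there are $M+4$ admissible pairs of a symbol and a toss, and exactly half of them show heads.

In a uniformly random sequence of $n$ admissible pairs, the tosses are independent and fair. The tosses before $t_0$ are fixed within the class. By Hoeffding's inequality, the predictor makes at least $(\frac12+\beta)n$ correct guesses on at most $(M+4)^ne^{-2\beta^2n}$ of these sequences.

By Lemma 10 and (13), the corresponding plays have volume at most

$$C\Big(\frac{M+4}{M-1}\Big)^ne^{-2\beta^2n}\le Ce^{-\beta^2n}.$$

The Borel–Cantelli lemma gives the upper bound $\frac12+\beta$. The same argument for the opposite predictor gives the lower bound.

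**Part 2.** Let $\rho_0=\rho/4$. Write $\xi^t=(\xi_1^t,\xi_2^t)$ and $Y^t=(g[\xi^t_2],g[\xi^t_1])$. Targets have norm at most $2$. By (5), a play that violates Part 2 therefore satisfies $\|Z^t-Y^t\|\le\rho/2$ for all large $t$.

It suffices to show that, within a class, the plays satisfying this for all $t\ge t_0$ have volume zero. Two aligned plays of this kind have $\|D_k\|\le\rho$ for all $k$. Lemma 9 then forces $D_0=0$. So the set meets each aligned line in at most one point, and it is null.

**Part 3.** Differentiate a play of circle type in the aligned direction. By Lemma 9, the derivative of $Z^{t_k}$ has norm at least a positive constant times $(M-1)^k$. By Lemma 6(b), the same holds, with a smaller constant, at all times in $[t_{k-1},t_k]$.

Also $\ln t_k\le\ln t_0+k(T+1)$. By (5), Part 3 holds for any $0<\lambda<\ln(M-1)/(T+1)$. ∎

## Appendix A. Examples and Proof Deferred from Sections 2 and 3

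**Regular algorithms.** Up to a constant factor in the regularizer, the log-barrier and the Tsallis entropies give

$$Q_i(p)=\phi(p_i-\mu(p)),\qquad \phi(u)=(1-u/\gamma)^{-\gamma}\quad(u\le0).$$

Here $\gamma\ge1$, and $\mu(p)$ normalizes the sum to $1$. The function $\mu$ is $1$-Lipschitz in the maximum norm, and $\mu(p)-\max p$ is nonnegative and bounded.

Differentiation gives $W_{ij}=\phi_i'\phi_j'/\sum_k\phi_k'$, where $\phi'_i=\phi'(p_i-\mu)$. Conditions (R1)–(R3) follow because $\phi'$ is positive and bounded, $\ln\phi'$ is Lipschitz, and $u\phi'(u)\to0$ as $u\to-\infty$.

**Proof of Lemma 4.** Constants in this proof do not depend on $h$. Write $c=re^{\mathrm i\varphi}$, $c'=r'e^{\mathrm i\varphi'}$ and $\psi=\varphi'-\varphi$. Then

$$\dot r=\cos\psi-h\sin\psi-r,\qquad r\dot\varphi=\sin\psi+h\cos\psi .$$

The primed equations are obtained by replacing $\psi$ with $-\psi$. Thus $\nu=(r-1,r'-1,\psi)$ obeys an autonomous equation with an equilibrium at $0$, where the Jacobian is $\operatorname{diag}(-1,-1,-2)+O(h)$. On a fixed ball around $0$, the symmetric part of the Jacobian is at most $-\frac12I$. This proves (a).

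It also shows that $\nu$ and its derivative with respect to the initial state are $O(e^{-\sigma/2})$. The quantity $\dot\varphi-h$ is a smooth function of $\nu$ that vanishes at $0$. So the derivatives of both clocks are bounded by an absolute constant. For small $r_0$, both angles stay within $\frac14$ of $h\sigma$.

For the registers, call a quantity *negligible* if it and its first derivatives on $\Sigma$ are exponentially small in $1/h$. Let $\bar z$ denote the initial value of $(z+z')/2$.

While $h\sigma\le\frac52$, the function $\mu_2$ vanishes at both clocks. So $z+z'$ is constant, and $z-z'$ decays at rate $2$. The variables $u=w-f(\bar z)$ and $u'=w'-f(\bar z)$ satisfy

$$\dot u=\big(1-\mu_1(\varphi')\big)u'-u+\mu_1(\varphi')\big(f(z')-f(\bar z)\big),$$

and the symmetric equation. The last term vanishes until $h\sigma=\frac12$ and is negligible afterwards.

The homogeneous system does not increase the maximum norm. It contracts at rate $1$ on an interval $I$ of length $\Omega(1/h)$, where $\mu_1(\varphi)=\mu_1(\varphi')=1$. Hence $u,u'$ are exponentially small at $h\sigma=\frac52$.

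The differentiated system has one further forcing term, of size $O(|u|+|u'|)$. After the midpoint of $I$, this term is exponentially small. Its earlier contributions are contracted during the second half of $I$. So $u,u'$ are negligible at $h\sigma=\frac52$.

For $\frac52\le h\sigma\le2\pi+\frac12$, the function $\mu_1$ vanishes at both clocks, so $u,u'$ remain negligible. The variables $z-f(\bar z)$ and $z'-f(\bar z)$ now obey a system of the same form, with $\mu_2$ in place of $\mu_1$ and with negligible forcing. They are therefore negligible for $5\le h\sigma\le2\pi+\frac12$. This proves (b). ∎

## Appendix B. The Clocks Almost Never Stall

When both clocks are near $0$, the players are essentially playing the coordination game $\operatorname{Re}(\bar uu')$ on the inner actions. We use its instability.

**Lemma 11.** *The set of $s$ for which $c^t,c'^t\to0$ is null.*

**Proof.** Let $C^t=tc^t$ and $C'^t=tc'^t$.

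**Step 1: along such a play, $C^t$ and $C'^t$ are bounded.** For inner actions, $\ell_i(a^t)\to\frac14$. For outer actions, $\ell_i(a^t)\le2b+o(1)$. So outer actions have gaps of order $t$.

The scores of the inner actions are $\frac\epsilon2\langle u,C^t\rangle$, up to a common term and a bounded term. By (R2), $\langle\gamma[x^t],C^t\rangle\ge\frac12|C^t|$ whenever $t$ and $|C^t|$ are both large. Hence there is $R_0$ such that, at late times, $V_t=\langle C^t,C'^t\rangle$ satisfies

$$V_{t+1}-V_t\ \ge\ \tfrac12\big(|C^t|+|C'^t|\big)-R_0\ \ge\ \sqrt{|V_t|}-R_0 .\tag{16}$$

If $V_t>4R_0^2$ at a late time, then $V$ grows quadratically from then on. This contradicts $c^t,c'^t\to0$. Also, $V$ increases whenever $V<-R_0^2$, and it never drops by more than $R_0$ in a round. So $V_t$ is bounded. The first inequality in (16) then bounds $C^t$ and $C'^t$.

**Step 2: bounded plays cannot differ in the unstable direction.** Let $\mathcal E_R$ be the compact set of $s$ with $\|s\|\le R$ and $|C^t|,|C'^t|\le R$ for all $t$. It suffices to show that each $\mathcal E_R$ is null.

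Let $\delta^t$ be the difference of $X^t$ for two plays in $\mathcal E_R$. Write $\alpha,\alpha'$ for its clock blocks and $\varrho$ for its register part. By (R2), the weights involving outer actions tend to $0$, uniformly over such pairs. So (6) becomes

$$\alpha'^{\,t+1}-\alpha'^{\,t}=H_t\hat\alpha^t+o(\|\delta^t\|),\qquad \alpha^{t+1}-\alpha^t=H'_t\hat\alpha'^{\,t}+o(\|\delta^t\|),$$

and $\varrho^{t+1}-\varrho^t=o(\|\delta^t\|)$. Here

$$H_t=\frac\epsilon2\sum_{\{u,v\}\text{ inner}}W_{uv}\,(u-v)\otimes(u-v),$$

with averaged weights, and $H'_t$ is defined similarly. Both matrices are symmetric. By (R3) and (S1), their eigenvalues at late times lie in $[h_R,\,1/(10N\bar\kappa)]$ for some $h_R>0$.

Put $e_t=\langle H_t\hat\alpha^t,\hat\alpha^t\rangle+\langle H'_t\hat\alpha'^{\,t},\hat\alpha'^{\,t}\rangle$. Then

$$|H_t\hat\alpha^t|^2\le\frac{e_t}{10\bar\kappa},\qquad |\hat\alpha^t-\alpha^t|\le\sqrt{\frac{\bar\kappa\,e_{t-1}}{10}}+o(\|\delta^t\|),$$

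and the same holds for the primed variables. So in round $t$, the product $\langle\alpha,\alpha'\rangle$ increases by at least$$e_t-\tfrac15\sqrt{e_te_{t-1}}-\tfrac1{10}e_t-o(\|\delta^t\|^2)\ \ge\ \tfrac34e_t-\tfrac14e_{t-1}-o(\|\delta^t\|^2).$$

Define $F_t=\langle\alpha^t,\alpha'^{\,t}\rangle-\frac14e_{t-1}-|\varrho^t|^2$. Then

$$F_{t+1}-F_t\ge\tfrac12e_t-o(\|\delta^t\|^2).$$

Suppose $F_t>0$. Then $\|\delta^t\|$ is attained in a clock block, so Lemma 5 gives $e_t\ge h_R\|\delta^t\|^2/4$. Also $F_t\le\|\delta^t\|^2$. Hence there is a time $t_R$, independent of the pair, such that

$$t\ge t_R\ \text{ and }\ F_t>0\quad\Longrightarrow\quad F_{t+1}\ge(1+h_R/10)\,F_t .$$

Since $F_t\le4R^2$ for all $t$, we must have $F_{t_R}\le0$.

On the other hand, suppose that $\alpha=\alpha'\ne0$ and $\varrho=0$ at time $t_R$. By Lemma 5, $e_{t_R-1}=O(|\alpha|^2/N)$, so $F_{t_R}>0$. This is a contradiction.

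Therefore the image of $\mathcal E_R$ under $X^{t_R}$ meets each line in one fixed direction in at most one point. It is null, and by Lemma 5 so is $\mathcal E_R$. ∎
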